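# Limits of Compensation for Max-Weight Queue Iterations in Time-Varying Wireless Networks: A 3/2 Law for the Tracking Error and the Exact Power Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-weight queue (MWQ) algorithm studied by Chen and Lau, the transmit powers follow a projected gradient iteration while the channels and queues move. A compensation term, linear in the channel and queue increments, is added to cancel the tracking error. We determine how much any such term can achieve. We assume diffusive fading with bounded amplitudes, Poisson arrivals whose Lagrange multipliers are distinct at each receiver, an inactive peak power limit, and bounded but otherwise arbitrary causal gains. The step size $\kappa$ is bounded below and the power price $V$ is large.

If some receiver serves two links, every compensated iteration has mean-square tracking error at least $c(\kappa V)^{-3/2}$. The exact tracking asserted by Chen and Lau is then impossible, however large the step size. This order is attained for $\kappa\le V$. If no receiver is shared, zero error is attainable. For fixed $\kappa$, we also find the excess power of every compensated iteration up to $o(1/V)$. This gives the best power-delay product under any restriction on which channel increments each link may use.

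## I. Introduction

The MWQ policy [3], [4] chooses powers and rates from the channel state information (CSI) and the queue state information (QSI). With a price $V$ on power, it comes within $O(1/V)$ of the minimum average power at delay $O(V)$, also under finite-state Markov dynamics [5]. These guarantees presume that the weighted optimization is solved afresh whenever the state changes.

Chen and Lau [1] replaced the exact solution by a gradient iteration running on the timescale of the fading. They derived a queue bound that grows in both slow and fast fading. They then added a compensation term obtained from the implicit function theorem, and asserted that the tracking error vanishes once the step size passes a threshold. A related scheme appears in [2]. We ask what the best compensation can do. Three difficulties arise.

- **A nonsmooth target driven by a diffusion:** Prediction-correction methods [7], [8] are analyzed for problems that vary smoothly in time. Here the CSI is a diffusion, and the optimal power has a kink wherever a link turns on. The motion of the target therefore contains a local time.
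- **Arbitrary causal gains:** The lower bounds of [9] concern methods that see gradients but no parameter increments. Those of [10] concern finite-variation controls whose effort is charged. A compensator sees the increments and adds a martingale term at no cost, so neither result applies.
- **Constants in the closed loop:** The tracking error changes the queues, which move the target. Its effect on power is at most of the same order, $1/V$, as the loss of exact MWQ. Order bounds such as those in [4], [5] cannot separate the two.

We work with bounded amplitudes, bounded gains, distinct multipliers at each receiver, an inactive peak limit and large $V$. In this setting, exact tracking is possible if and only if no two links share a receiver (Theorems 1 and 3). With a shared receiver, the best mean-square error has order $(\kappa V)^{-3/2}$ for $\kappa$ between a constant and $V$ (Theorems 1 and 2). For fixed $\kappa$, Theorem 4 gives the leading term of the excess power for every compensator. We know of no earlier lower bound for compensated tracking of this kind.

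Several tools are borrowed. The explicit power allocation is due to Tse and Hanly [11]. Concentration of queues near a scaled multiplier was shown for exact MWQ by Huang and Neely [6]. Our version uses the comparator argument of online gradient descent [12] and an exponential drift bound as in [13]. Extracting constants from drift identities follows [14]. The uncompensated case of Theorem 4 is a queueing analogue of the lag misadjustment of the LMS filter [15].

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_m$ the $L^m$ norm, and $|A|_t$ the total variation of a process $A$ up to time $t$. $\mathbb E_s$ is expectation given the past at time $s$. The symbols $\nabla$ and $\partial_l$ act on the power variable unless stated otherwise. Positive constants $c,C$ may change from line to line.

## II. System Model and Compensated Iterations

### A. Network, CSI and QSI Models

There are $L$ links, grouped by receiver. Link $l$ has power $p_l\in[0,P]$ and amplitude $r_l=|h_l|$. A rate vector $\mu\ge0$ is feasible if
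$$\sum_{l\in\mathcal S}\mu_l\le\log\Big(1+\sum_{l\in\mathcal S}r_l^2p_l\Big)$$
for every set $\mathcal S$ of links with a common receiver. Logarithms are natural.

**Assumption 1 (CSI and QSI dynamics).** The amplitudes are independent stationary diffusions on $[h_0,h_1]$, where $0<h_0<h_1<\infty$:
$$dr_l=a_l\Big(\frac1{4r_l}-\frac{r_l}2\Big)dt+\sqrt{a_l/2}\,dB_l+dk_l. \tag{1}$$
Here $a_l>0$, $B$ is a standard Brownian motion, and $k_l$ reflects at the endpoints. The queues start from a deterministic value and obey
$$dq=dN-\mu\,dt+u\,dt. \tag{2}$$
The $N_l$ are independent Poisson processes with rates $\lambda_l>0$, independent of $r$. The unused service satisfies $0\le u_l\le\mu_l$ and $u_lq_l=0$.

Equation (1) is the amplitude of the channel in [1], with an added reflection at $h_1$. We use two standard properties. The transition density is bounded above and below at times in $[1/2,1]$. Also, for $\delta\le1$,
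$$\mathbb E_s\Big[\sup_{s\le t\le s+\delta}|r_t-r_s|^m+(|k|_{s+\delta}-|k|_s)^m\Big]\le C_m\delta^{m/2}. \tag{3}$$

### B. The MWQ Policy

Put $w=q/V$, and let $f(p,r,w)$ be the maximum of $w\cdot\mu-\sum_lp_l$ over feasible $\mu$. Label the links of a receiver $1,\dots,J$ so that $w_1\ge\dots\ge w_J$. By [11], that receiver contributes
$$\sum_{l=1}^J\big[(w_l-w_{l+1})\log S_l-p_l\big],\qquad S_l=1+\sum_{i\le l}r_i^2p_i, \tag{4}$$
where $w_{J+1}=0$ and $S_0=1$. The maximizing rates are $\hat\mu_l=\log(S_l/S_{l-1})$.

Thus $f$ is concave in $p$ and convex in $w$. It and its derivatives in $(p,r)$ are Lipschitz in $w$ and of size $O(1+|w|)$. The *target* $p^*(t)$ is a maximizer of $f(\cdot,r_t,w_t)$, and the *tracking error* is $p_e=p-p^*$.

**Assumption 2 (Operating point).** There is a multiplier $\theta\in(0,P)^L$, with distinct entries at each receiver, such that $\mathbb E\mu^*(r)=\lambda$. Here $\psi(r)$ and $\mu^*(r)$ are the maximizing powers and rates for $w=\theta$.

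By weak duality, $P^*=\mathbb E\sum_l\psi_l(r)$ is the least average power that supports $\lambda$. Fix a closed ball $\mathcal W\subset(0,P)^L$ around $\theta$ on which the weights at each receiver keep their strict order. For $w\in\mathcal W$, (4) is $\alpha$-strongly concave in $p$ for a fixed $\alpha>0$. Its maximizer $\psi(r,w)$ is therefore Lipschitz.

**Lemma 1 (Explicit power allocation, after [11]).** Let $w\in\mathcal W$. At each receiver put $c_l=r_l^{-2}$, $c_{J+1}=0$, and $\rho_{ij}=(c_i-c_j)/(w_i-w_j)$ for $i<j\le J+1$. Then
$$\psi_l=c_l(S_l-S_{l-1}),\qquad \frac1{S_l}=\min\Big\{1,\ \min_{i\le l}\max_{j>l}\rho_{ij}\Big\}. \tag{5}$$

*Proof.* Expression (4) equals $\sum_l\int_{S_{l-1}}^{S_l}(w_l/\nu-c_l)\,d\nu$. It is largest when each level $\nu\ge1$ goes to the index maximizing $w_l/\nu-c_l$, with $J+1$ meaning unused. This index is nondecreasing in $\nu$, so the assignment is realizable. Apart from ties, it is at most $l$ exactly when $1/\nu\ge\min_{i\le l}\max_{j>l}\rho_{ij}$. The peak limit is inactive because $\partial_lf<w_l/p_l-1$. ∎

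### C. Compensated Iterations

**Definition 1 (Compensated iteration).** Let $K=\kappa V$. A *$\gamma$-bounded compensated iteration* is an adapted solution of (2) and
$$dp=K\nabla f(p,r,w)\,dt+\Gamma\,dr+\Gamma'dw+b\,dt+dn, \tag{6}$$
in which $\mu$ maximizes $w\cdot\mu$ at the current power. The gains $\Gamma,\Gamma',b$ are predictable processes of norm at most $\gamma$. The term $n$ is the projection onto $[0,P]^L$: $n_l$ increases only when $p_l=0$ and decreases only when $p_l=P$.

The plain iteration of [1] has $\gamma=0$. Its compensated iteration has the form (6) whenever its gains are bounded or clipped, because
$$\operatorname{Re}[\bar h_l\,dh_l]/r_l=dr_l-\frac{a_l}{4r_l}\,dt.$$
The free drift $b$ also allows second-order (Itô) corrections, and all gains may depend on the whole past.

Throughout, $\kappa\ge\kappa_0>0$ and $V\ge V_0$. The constants $V_0,c,C$ may depend on the network, $\gamma$ and $\kappa_0$, but not on the choice of gains.

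**Lemma 2 (Queue concentration).** Under Assumptions 1 and 2, every $\gamma$-bounded compensated iteration satisfies
$$\limsup_{t\to\infty}\mathbb E\exp\big(c|q_t-V\theta|/\sqrt V\big)\le C.$$

*Proof.* See Appendix A. ∎

In particular, the average delay $\bar D_l=\bar q_l/\lambda_l$ equals $V\theta_l/\lambda_l+O(\sqrt V)$.

## III. Tracking Performance of Compensated Iterations

### A. A Lower Bound for Every Compensation

Consider two links at one receiver, with $w_1>w_2$ and link 1 on. By (5), link 2 turns on when $w_2r_2^2$ passes $w_1r_1^2$. Both optimal powers have a kink there, so both acquire a local time term. Link 2 is at zero power, where the projection can supply such a term. Link 1 is in the interior, where nothing in (6) can.

**Theorem 1 (Tracking error floor).** Let Assumptions 1 and 2 hold, and suppose some receiver serves at least two links. There is $c>0$, depending only on the network, with the following property. For all $\kappa\ge\kappa_0$ and $V\ge V_0(\gamma,\kappa_0)$, every $\gamma$-bounded compensated iteration satisfies
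$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|p_e(t)|^2dt\ \ge\ c\,(\kappa V)^{-3/2}.$$
For the plain iteration, the right side can be replaced by $c(\kappa V)^{-1}$.

*Proof.* See Appendix B. ∎

### B. Achievability

Let $\bar w$ be the point of $\mathcal W$ nearest to $w$. Divide time into intervals $(s,s+1/K]$, and on each of them use
$$\Gamma_t=D_r\psi(r_t,\bar w_s),\qquad \Gamma'=0,\qquad b=0. \tag{7}$$
At a tie in (5), the derivative of a fixed branch is taken. These gains are bounded by a constant of the network.

**Theorem 2 (The exponent 3/2 is attained).** Under Assumptions 1 and 2, for $\kappa_0\le\kappa\le V$ and $V\ge V_0$, the iteration (7) satisfies
$$\limsup_{t\to\infty}\mathbb E|p_e(t)|^2\le C(\kappa V)^{-3/2}.$$

*Proof.* See Appendix C. ∎

The shared receiver in Theorem 1 is necessary.

**Theorem 3 (Exact tracking without interference).** Let Assumption 1 hold, with one link per receiver. There is $\gamma$ such that, for all $\kappa>0$ and $V\ge1$, some $\gamma$-bounded compensated iteration started at $p^*(0)$ has $p_e\equiv0$.

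*Proof.* Run exact MWQ and omit the link index. Then $p^*=\min\{Z^+,P\}$ with $Z=w-r^{-2}$. Between arrivals, Tanaka's formula [16, Ch. VI] gives
$$dp^*=\mathbf 1_{\{0<Z\le P\}}\Big(dw+2r^{-3}dr-\tfrac32ar^{-4}dt\Big)+\tfrac12d\Lambda^0-\tfrac12d\Lambda^P,$$
where $\Lambda^x$ is the local time of $Z$ at $x$. By the optimality conditions,
$$dn=\tfrac12d\Lambda^0-\tfrac12d\Lambda^P-K\nabla f(p^*,r,w)\,dt$$
is an admissible projection term. At an arrival, $p^*$ jumps by a predictable multiple of $1/V$, and the multiple lies in $[0,1]$. Take it as $\Gamma'$, and put the remaining bounded drift into $b$. Then $p^*$ solves (6). ∎

## IV. Power-Delay Performance of Compensated Iterations

Write $\psi_{l,j}=\partial\psi_l(r)/\partial r_j$, which exists almost everywhere. Define
$$\sigma^2=\sum_l\lambda_l+2\sum_l\int_0^\infty\operatorname{Cov}\big(\mu_l^*(r_0),\mu_l^*(r_t)\big)dt,\qquad R_l=\sum_j\frac{a_j}2(\Gamma_{lj}-\psi_{l,j})^2 .$$
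The first quantity is the total variance rate of the arrivals and the optimal service. The second measures the part of the motion of $\psi_l$ that the compensator misses.

**Theorem 4 (Exact power penalty).** Let Assumptions 1 and 2 hold, and fix $\kappa$ and $\gamma$. As $V\to\infty$, uniformly over $\gamma$-bounded compensated iterations,
$$\limsup_{T\to\infty}\left|\frac1T\int_0^T\mathbb E\Big[V\Big(\sum_lp_l-P^*\Big)-\frac{\sigma^2}4-\frac1{4\kappa}\sum_l\big(1+\mathbf 1_{\{\psi_l(r)=0\}}\big)R_l\Big]dt\right|\to0 .$$

*Proof.* See Appendix D. ∎

The QSI gain $\Gamma'$ and the drift $b$ do not appear, so neither helps at leading order. A gain error costs twice as much on a link that should be off as on a link that should be on.

Let $\bar P$ be the average total power. The next two statements hold for both upper and lower long-run averages.

**Corollary 1 (Best compensation under limited signaling).** In the setting of Theorem 4, require $\Gamma_{lj}=0$ unless $(l,j)$ belongs to a given set $\mathcal E$. Then
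$$\liminf_{V\to\infty}\bar D_i\,(\bar P-P^*)\ \ge\ \frac{\theta_i}{4\lambda_i}\Big(\sigma^2+\frac1{2\kappa}\sum_{(l,j)\notin\mathcal E}a_j\,\mathbb E\psi_{l,j}^2\Big).$$
The bound is attained by $\Gamma_{lj}=\psi_{l,j}(r)\mathbf 1_{\{(l,j)\in\mathcal E\}}$, $\Gamma'=0$, $b=0$.

*Proof.* In Theorem 4, the terms with $(l,j)\in\mathcal E$ are nonnegative and vanish for the stated gain. The other terms are fixed, and $\psi_{l,j}=0$ almost everywhere on $\{\psi_l=0\}$. Lemma 2 gives the delay. Existence of the stated iteration is shown at the start of Appendix C. ∎

**Corollary 2 (Dependence on the fading rate).** In the same setting, let all $a_l=a$. Let $\Sigma_1$ be the covariance term of $\sigma^2$ at $a=1$, and let $\Sigma_2=\frac12\sum_{l,j}\mathbb E\psi_{l,j}^2$. The plain iteration satisfies
$$\lim_{V\to\infty}\bar D_i\,(\bar P-P^*)=\frac{\theta_i}{4\lambda_i}\Big(\sum_l\lambda_l+\frac{\Sigma_1}a+\frac{a\Sigma_2}\kappa\Big).$$
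The best bounded compensation removes exactly the last term.

*Proof.* Changing $a$ only rescales time in (1). Apply Corollary 1 with $\mathcal E$ empty and with $\mathcal E$ full. ∎

## V. Discussions

### A. Comparison with the Earlier Results

Theorem 4 of [1] asserts, under Lipschitz conditions on the gains, that $p_e\to0$ in probability for large $\kappa$. Since $p_e$ is bounded, our Theorem 1 excludes this conclusion under its hypotheses. The derivation in [1] differentiates $p^*$ by the ordinary chain rule, which omits an Itô drift and a local time. A bounded $b$ can restore the drift. At a shared receiver, no bounded gains restore the local time.

Corollary 2 supports a different feature of [1]. The queue bound there has terms proportional to $a$ and to $1/a$. Both effects are present when delays are compared at equal, small excess power. For the plain iteration, the most favorable fading rate is $\sqrt{\kappa\Sigma_1/\Sigma_2}$.

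### B. Scope

The lower bounds concern the class (6). They do not cover unbounded gains, other projections, or policies that solve the optimization anew. Assumption 2 excludes symmetric traffic at a shared receiver, which is the case simulated in [1]. We have not determined the best constant in Theorem 1, and Theorem 2 is proved only for $\kappa\le V$.

## VI. Conclusions

Under Assumptions 1 and 2, with bounded gains and large $V$, interference decides whether compensation can track the MWQ solution exactly. With a shared receiver and a fixed step size, the best compensation improves the mean-square error from at least order $V^{-1}$ to order $V^{-3/2}$, and no further. The residual error is harmless for power at leading order. Each channel increment withheld from a link adds an explicit term to the power-delay product.

## Appendix A: Proof of Lemma 2

Put $y=q-V\theta$, $H(y)=|y|^2/(V+|y|)$, and
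$$G(p,r,w)=\max_{p'}f(p',r,w)-f(p,r,w).$$
We estimate drifts over $[0,1]$; the same estimates hold on every unit interval. We may assume $K,V\ge1$.

**Step 1: A comparator inequality.** Let $v\in[0,P]^L$ be known at time $s$. The projection cannot increase $|p-v|$, and jumps of $p$ are at most $\gamma/V$. Hence, for $t\ge s$ and up to a martingale,
$$d|p-v|^2\le2K(p-v)\cdot\nabla f(p,r,w)\,dt+C\big(dt+|p-v|\,d|k|+V^{-1}d|N|\big). \tag{8}$$

Let $w'\in\mathcal W$ be known at time $s$, and take $v=\psi(r_s,w')$. Adding the nonnegative number $G(\psi(r,w'),r_s,w')$ to $G(v,r,w')$ gives a mixed difference of $f$ in $(p,r)$. Since $\psi$ is Lipschitz, $G(v,r,w')\le C|r-r_s|^2$. Strong concavity now gives
$$(p-v)\cdot\nabla f(p,r,w)\le-G(p,r,w')-\tfrac\alpha2|p-v|^2+C|r-r_s|^2+C|p-v||w-w'|. \tag{9}$$

**Step 2: The optimization gap.** We claim that for every $\eta>0$,
$$\mathbb E_0\int_0^1VG(p,r,w)\,dt\le C_\eta+\eta H(y_0). \tag{10}$$
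Since $G$ is Lipschitz in $w$, replacing $w$ by $w_0$ changes the left side by at most $C$.

Suppose $w_0\in\mathcal W$. Use $Q=\lceil K\rceil$ equal intervals and $w'=w_0$. On each interval, integrate (8) and (9) with the factor $e^{\alpha K(t-s)}$. Pass to the next comparator using
$$|p-\psi(r_{s+1/Q},w_0)|^2\le e^{\alpha/2}|p-v|^2+C|r_{s+1/Q}-r_s|^2.$$
The squared distances telescope. By (3), $K\,\mathbb E_0\int_0^1G(p,r,w_0)\,dt\le C+CK/V$, which implies (10).

Suppose $w_0\notin\mathcal W$. Then $V(1+|w_0|)\le CH(y_0)$. Use $Q$ equal intervals, with $v$ maximizing $f(\cdot,r_s,w_0)$. Concavity bounds the left side of (9) by
$$-G(p,r,w_0)+C(1+|w_0|)|r-r_s|+C|w-w_0|.$$
So the left side of (10) is at most $CQ+CH(y_0)Q^{-1/2}$. Choose $Q$ large in terms of $\eta$.

**Step 3: Growth of the dual function.** Let
$$\Delta(r,w)=\max_pf(p,r,w)-w\cdot\mu^*(r)+\sum_l\psi_l(r).$$
This is nonnegative, convex and Lipschitz in $w$, and zero at $\theta$.

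Since $\lambda_l>0$, there is a set $E_l$ of positive probability on which $\psi_l$ is bounded away from $0$ and $P$. There $\partial_lf(\psi,r,\theta+x)=x\cdot\partial_l\hat\mu$ for small $x$. Varying $p_l$ alone gives $\Delta(r,\theta+x)\ge c(x\cdot\partial_l\hat\mu)^2$.

The quadratic form $\sum_l\mathbb E[\mathbf 1_{E_l}(x\cdot\partial_l\hat\mu)^2]$ is positive definite. Indeed, if $l$ is the last link at its receiver with $x_l\ne0$, then $x\cdot\partial_l\hat\mu=x_lr_l^2/S_l\ne0$. By convexity,
$$V\,\mathbb E\Delta(r,\theta+y/V)\ge cH(y)\quad\text{whenever }\theta+y/V\ge0. \tag{11}$$

**Step 4: The drift.** The function $\chi(r)=\int_0^\infty\mathbb E[\mu^*(r_t)-\lambda\mid r_0=r]\,dt$ is bounded and continuous, by uniform mixing. For $\tilde y=y-\chi(r)$,
$$d\tilde y=(\mu^*-\mu+u)\,dt+dM,\qquad dM=dN-\mu^*dt-d\chi(r). \tag{12}$$
The process $M$ is a martingale with stationary increments. It satisfies $\mathbb E|M_t|^2=\sigma^2t$ and $\mathbb E_0|M_1|^2\le C$.

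We have $y\cdot u\le0$. Optimality of $(\psi,\mu^*)$ at $\theta$ gives $y\cdot(\mu^*-\mu)\le V(G-\Delta)$. Combining (10), (11) and the lower bound on the transition density, with $\eta$ small,
$$\mathbb E_0|\tilde y_1|^2-|\tilde y_0|^2\le C-cH(y_0).$$

Put $U=(V+|\tilde y|^2)^{1/2}$. By concavity of the square root, $\mathbb E_0U_1-U_0\le(C-cH(y_0))/(2U_0)$. This is always at most $C/\sqrt V$. It is at most $-c/\sqrt V$ once $|y_0|$ exceeds a large multiple of $\sqrt V$.

Also $|U_t-U_0|\le C+|N|_1$ for $t\le1$. A second-order expansion therefore gives, for a small fixed $\beta>0$,
$$\mathbb E_0e^{\beta U_1/\sqrt V}\le(1-c/V)\,e^{\beta U_0/\sqrt V}+C/V.$$
Iteration proves the lemma at integer times. The increment bound extends it to all times. ∎

## Appendix B: Proof of Theorem 1

**Step 1: A simple switching point exists.** Take $w=\theta$. Call link $l$ *on* at $r$ if $\psi_l>0$, and *critical* if $\psi_l=0=\partial_lf(\psi,r,\theta)$.

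In the variables $x_l=r_l^2p_l$, the objective is $\Phi(x)-\sum_lc_lx_l$, where $\Phi$ has a negative definite Hessian and does not depend on $r$. Given the set $I$ of links that are on, $x$ is a smooth function of $c_I=(c_i)_{i\in I}$. A critical link satisfies $c_l=(\partial\Phi/\partial x_l)(x(c_I))$. Hence points with a critical link lie in finitely many hypersurfaces. Points with two critical links lie in finitely many manifolds of codimension two.

Take a receiver with links $1,\dots,J$, where $J\ge2$. Since $\lambda_J>0$, link $J$ is on in a nonempty open set. The level assignment in Lemma 1 shows that $\theta_Jr_J^2>1$ and $r_1<r_J$ whenever link $J$ is on.

Choose an interior point of this set whose line in the $r_1$ direction misses the codimension-two manifolds. Raise $r_1$ toward $r_J$. Link $J$ first reaches zero power at an interior point $r^0$, where it is the only critical link. Some other link of this receiver is on at $r^0$, because $\theta_Jr_J^2>1$ makes zero power at the receiver suboptimal.

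**Step 2: An interior link has a kink.** Let $I$ be the links of this receiver that are on at $r^0$. For small $z$ of either sign, let $\Psi(z,r,w)$ solve $\nabla_If=0$, with $p_J=z$ and the receiver's remaining powers zero. The resulting objective is strongly concave in $z$. Its stationary point $Z(r,w)$ is smooth, and $Z(r^0,\theta)=0$. Near $(r^0,\theta)$, the optimality conditions give
$$\psi_J=Z^+,\qquad\psi_I=\Psi(Z^+,r,w).$$

At $z=0$, the derivative of the reduced objective is $r_J^2\,\partial\Phi/\partial x_J-1$, and $\partial\Phi/\partial x_J$ does not depend on $r_J$ there. So $\partial Z/\partial r_J>0$ at $(r^0,\theta)$.

By (4), $\partial_i\partial_Jf=-w_Jr_i^2r_J^2/S_J^2\ne0$ for $i\in I$. Thus $\partial\Psi/\partial z=-(\nabla_I^2f)^{-1}\nabla_I\partial_Jf\ne0$. Fix $i\in I$ with $\partial\Psi_i/\partial z\neq0$, and put $\phi(x)=\cos(\pi x/P)$. Locally,
$$\phi(p_i^*)=\Theta(Z^+,r,w),$$
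with $\Theta$ smooth and $|\partial\Theta/\partial z|\ge c$.

Let $\mathcal U$ be a small ball around $(r^0,\theta)$ such that all these statements hold, and $r$ is interior, on the closed ball of twice the radius. Extend $Z$ and $\Theta$ to bounded smooth functions with bounded derivatives.

**Step 3: The target has a large conditional drift.** Put $\delta=1/K$, $Z_t=Z(r_t,w_t)$, and
$$\mathcal A_s=\{(r_s,w_s)\in\mathcal U,\ |Z_s|\le\sqrt\delta\}.$$
From $\mathcal U$, leaving the doubled ball within time $\delta$ has probability $O(\delta^2)$. This follows from (3) for $r$, while $w$ needs at least two arrivals when $V$ is large. By Cauchy–Schwarz, the expected increase of $|k|$ is $O(\delta)$. Therefore
$$Z_{s+\delta}=Z_s+\varsigma_s\sqrt\delta\,\xi+O(\delta)\quad\text{in conditional }L^1, \tag{13}$$
where $\xi$ is standard normal given the past and $c\le\varsigma_s\le C$. Taylor's formula gives
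$$\mathbb E_s\phi(p_i^*(s+\delta))-\phi(p_i^*(s))=\frac{\partial\Theta}{\partial z}\Big[\mathbb E_s(Z_s+\varsigma_s\sqrt\delta\,\xi)^+-Z_s^+\Big]+O(\delta).$$
On $\mathcal A_s$, the bracket is at least $c\sqrt\delta$.

**Step 4: The iterate needs an error to follow it.** Apply Itô's formula to $\phi(p_i)$. The continuous projection term vanishes because $\phi'(0)=\phi'(P)=0$. The Brownian term has mean zero for every choice of gains. So on $\mathcal A_s$,
$$\mathbb E_s\phi(p_i(s+\delta))-\phi(p_i(s))=K\,\mathbb E_s\int_s^{s+\delta}\phi'(p_i)\,\partial_if(p,r,w)\,dt+O_\gamma(\delta). \tag{14}$$
The integrand vanishes at $p=p^*$, by the optimality conditions. It is therefore at most $C(1+|w|)|p_e|$ in absolute value.

Subtract the identity of Step 3 from (14). For large $V$, the $O_\gamma(\delta)$ terms are absorbed by $c\sqrt\delta$. On $\mathcal A_s$ we also have $\mathbb E_s|w_t|^2\le C$ for $t\le s+\delta$. Squaring and applying Cauchy–Schwarz gives
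$$c\,\delta\,\Pr(\mathcal A_s)\le\mathbb E|p_e(s)|^2+\mathbb E|p_e(s+\delta)|^2+\frac1\delta\int_s^{s+\delta}\mathbb E|p_e(t)|^2dt, \tag{15}$$
with $c$ independent of $\gamma$.

**Step 5: Time spent near the kink.** Choose a convex $g\in C^2$ with
$$\big|g(x)-|x|\big|\le\sqrt\delta,\qquad|g'|\le1,\qquad g''\le2\delta^{-1/2}\mathbf 1_{\{|x|\le\sqrt\delta\}}.$$
Suppose $(r_s,w_s)$ is within a small distance $\tau$ of $(r^0,\theta)$. Let $s'$ be the earlier of $s+\tau$ and the exit time from $\mathcal U$. The argument for (13), with $\tau$ in place of $\delta$, gives $\mathbb E_s|Z_{s'}|\ge c\sqrt\tau-C\tau$. Itô's formula for $g(Z)$ then yields
$$c\sqrt\tau-C\tau-2\sqrt\delta\le C\delta^{-1/2}\,\mathbb E_s\int_s^{s+\tau}\mathbf 1_{\mathcal A_t}\,dt.$$

Fix $\tau$ small and then $V_0$ large, so that the left side exceeds a positive constant. By stationarity of $r$ and Lemma 2, the starting condition has probability at least $c$ for all large $s$. Hence the lower time average of $\Pr(\mathcal A_t)$ is at least $c\sqrt\delta$. Averaging (15) over $s$ proves the bound $c\delta^{3/2}$.

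**Step 6: The plain iteration.** For $\gamma=0$, (14) holds pathwise with no remainder. On at least one side of the kink, there is a fixed small ball, centered at a point with $w=\theta$, on whose double $\phi(\psi_i)$ is smooth with nonzero $r$-gradient. From this ball, the increment of $\phi(p_i^*)$ over time $\delta$ has conditional mean absolute value at least $c\sqrt\delta$. So (15) holds with $\mathcal A_s$ replaced by membership in the ball. That event has probability at least $c$ for large $s$, which gives the bound $c\delta$. ∎

## Appendix C: Proof of Theorem 2

On each grid interval, the compensation (7) is a continuous input determined by $r$ and the state at the start of the interval. A solution exists by the Euler scheme and continuity of the reflection map. It is unique, and hence adapted, because concavity in $p$ and convexity in $w$ make $|p-p'|^2/\kappa+|q-q'|^2$ nonincreasing along any two solutions. The same applies to the plain iteration and to the gain in Corollary 1.

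Put $\delta=1/K$. Since $\kappa\le V$, we have $1/V\le\sqrt\delta$.

**Step 1: Ties are rare.** Let $\omega(r,w)$ be the smallest gap between two of the numbers $1,\rho_{ij}$ belonging to one receiver. It is Lipschitz for $w\in\mathcal W$. Each difference is affine in $(c_l)$, and some $c_l$ occurs in it with a coefficient of size at least $1/P$. So $\{r:\omega(r,w)\le x\}$ has volume at most $Cx$.

Condition on the past at time $s-1$ and on the arrivals in $(s-1,s]$. Then $r_s$ has a bounded density, and
$$|\bar w_s-\bar w_{s-1}|\le C(1+|N|_s-|N|_{s-1})/V.$$
Consequently, for $s\ge1$,
$$\Pr\big(\omega(r_s,\bar w_s)\le x\big)\le C(x+\sqrt\delta). \tag{16}$$

**Step 2: The uncompensated motion.** Freeze $w\in\mathcal W$. Call a process $X$ *regular* if $dX=\Gamma^Xdr+dA$, with $\Gamma^X$ bounded and $A$ continuous of finite variation, and if:

(a) $\mathbb E_\tau(|A|_{\tau+\delta}-|A|_\tau)^2\le C\delta$ for every finite stopping time $\tau$;

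(b) $d|A|\le C\,dt$ while $\omega(r_t,w)>0$.

By Itô's formula, smooth functions of $r$ and of bounded regular processes are regular. Now let $X,X'$ be regular, and built by maxima and minima from disjoint subfamilies of $\{1,\rho_{ij}\}$. Tanaka's formula gives
$$d\max(X,X')=\mathbf 1_{\{X>X'\}}dX+\mathbf 1_{\{X\le X'\}}dX'+\tfrac12d\Lambda.$$
The local time $\Lambda$ grows only when $X=X'$, which forces $\omega=0$. Solving the formula for $\Lambda$ and using (3) shows that $\Lambda$ satisfies (a). So the maximum is regular, and likewise the minimum.

Each $\rho_{ij}$ occurs at most once in the formula for $1/S_l$. Hence $\psi(r_t,w)$ is regular, with $d\psi=D_r\psi\,dr+dA$.

Take $w=\bar w_s$. By (3), the conditional probability that $\omega$ reaches zero before $s+\delta$ is at most $C\min\{1,\delta/\omega(r_s,\bar w_s)^2\}$. By (16), this has mean at most $C\sqrt\delta$. Use (b) before the hitting time and (a) after it to obtain
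$$\big\||A|_{s+\delta}-|A|_s\big\|_2\le C\delta^{3/4}. \tag{17}$$

**Step 3: Contraction.** On a grid interval put $\bar e_t=p_t-\psi(r_t,\bar w_s)$. The $dr$ terms cancel, so $\bar e$ has finite variation. Strong concavity and $\bar e\cdot dn\le0$ give
$$d|\bar e|\le-\alpha K|\bar e|\,dt+CK|w_t-\bar w_s|\,dt+d|A|.$$
For large $s$, Lemma 2 gives
$$\Big\|\sup_{s\le t\le s+\delta}|w_t-\bar w_s|\Big\|_2\le C\sqrt\delta/V+Ce^{-c\sqrt V}\le C\delta^{3/4}.$$
The same bound covers the change of frozen weight at the next grid point, and the difference between $p^*(t)$ and $\psi(r_t,\bar w_s)$.

With (17), the errors at successive grid points satisfy
$$\|\bar e_{s+\delta}\|_2\le e^{-\alpha}\|\bar e_s\|_2+C\delta^{3/4}.$$
Within an interval, the norm exceeds its initial value by at most $C\delta^{3/4}$. Therefore $\limsup_t\|p_e(t)\|_2\le C\delta^{3/4}$. ∎

## Appendix D: Proof of Theorem 4

Here $\kappa$ is fixed, and constants may depend on it. Put $\delta=1/K$, $y=q-V\theta$, $e=p-\psi(r)$ and $\ell=G(p,r,\theta)$.

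**Step 1: Moments.** On $[s,s+\delta]$, compare $p$ with the plain projected flow $p'$ for the frozen objective $f(\cdot,r_s,\theta)$, started at $p_s$. The reflection map on an interval is Lipschitz in the supremum norm [17]. Gronwall's inequality, (3) and Lemma 2 therefore give $\|\sup|p-p'|\|_8\le CV^{-1/2}$ for large $s$.

The frozen flow contracts toward $\psi(r_s)$ by the factor $\exp(-\alpha)$. So $\|e_{s+\delta}\|_8\le\exp(-\alpha)\|e_s\|_8+CV^{-1/2}$. After moving the time origin, we may assume the bound of Lemma 2 at all times, and for all $s\ge0$,
$$\|y_s\|_8\le C\sqrt V,\qquad\Big\|\sup_{s\le t\le s+\delta}|p_t-\psi(r_s)|\Big\|_8\le CV^{-1/2}. \tag{18}$$

Write $\langle X\rangle=T^{-1}\int_0^T\mathbb EX_t\,dt$. All errors below are uniform in $T\ge V^2$. The event $w\notin\mathcal W$ has probability $O(\exp(-c\sqrt V))$ and contributes $o(1)$ to each average. Outside it, $u=0$ and $\mu=\hat\mu(p,r)$.

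**Step 2: Two queue identities.** By (2), $\langle\mu-u\rangle=\lambda+O(\sqrt V/T)$. Hence
$$V\Big\langle\sum_lp_l-P^*\Big\rangle=V\langle\ell\rangle+o(1). \tag{19}$$
Apply Itô's formula to $|\tilde y|^2$, using (12). The boundary term is $O(V/T)$, and $\chi\cdot(\mu-\mu^*)=O(|e|)$. Thus $\langle y\cdot(\mu-\mu^*)\rangle=\sigma^2/2+o(1)$. For $Y=y\cdot D_p\hat\mu(p,r)e$, the bounds (18) give
$$\langle Y\rangle=\sigma^2/2+o(1),\qquad\langle Y^2\rangle\le C. \tag{20}$$

**Step 3: An identity for each link.** Let $\Omega$ be the set of interior channel states with no critical link. By Step 1 of Appendix B, it is open and has full measure. On $\Omega$, the set of links that are on is locally constant, and $\psi$ is smooth.

Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$. Choose $\eta\in(0,P/2)$ so that, on the support of $\zeta$, each $\psi_l$ is either zero or in $[2\eta,P-2\eta]$. Take $g\in C^2$ with $g(x)=x^2/2$ for $|x|\le\eta$ and $g'(x)=0$ for $|x|\ge2\eta$.

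Apply Itô's formula to $\zeta(r)g(e_l)$. The continuous projection term and the $dk$ terms vanish. The drift, including the jumps, is
$$K\zeta g'(e_l)\,\partial_lf+\tfrac12\zeta g''(e_l)R_l+O_\zeta(|e|+1/V).$$
Since $\Pr(|e|>\eta)=O_\zeta(V^{-4})$, we obtain
$$-V\langle\zeta e_l\,\partial_lf(p,r,w)\rangle=\frac1{2\kappa}\langle\zeta R_l\rangle+o(1). \tag{21}$$

**Step 4: From dissipation to loss.** Put $\ell_0=-e\cdot\nabla f(\psi,r,\theta)$ and $\ell_1=-e\cdot\nabla f(p,r,\theta)$. The trapezoid rule gives
$$\ell=\tfrac12(\ell_0+\ell_1)+O(|e|^3).$$
For $w\in\mathcal W$ we have $Ve\cdot\nabla f(p,r,w)=Y-V\ell_1$. Summing (21) over $l$ therefore yields
$$V\langle\zeta\ell_1\rangle=\langle\zeta Y\rangle+\frac1{2\kappa}\sum_l\langle\zeta R_l\rangle+o(1). \tag{22}$$

Only links with $\psi_l=0$ contribute to $\ell_0$. Apply (21) to the cutoff $\zeta\mathbf 1_{\{\psi_l=0\}}$, which is also smooth. On its support, $e_l\ge0$ and $\partial_lf(\psi,r,\theta)\le-c_\zeta$. By (18), outside an event of probability $O(V^{-2})$,
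$$\partial_lf(p,r,w)=\big(1+O_\zeta(V^{-1/4})\big)\,\partial_lf(\psi,r,\theta).$$
The integrand has a fixed sign there, so the relative error passes to the average:
$$V\langle\zeta\ell_0\rangle=\frac1{2\kappa}\sum_l\langle\zeta\mathbf 1_{\{\psi_l=0\}}R_l\rangle+o(1). \tag{23}$$
Combining (22) and (23),
$$V\langle\zeta\ell\rangle=\frac12\langle\zeta Y\rangle+\frac1{4\kappa}\sum_l\big\langle\zeta(1+\mathbf 1_{\{\psi_l=0\}})R_l\big\rangle+o(1). \tag{24}$$

**Step 5: Removing the cutoff.** Integrate (8) and (9) over $[s,s+\delta]$ with $w'=\theta$. By (3) and (18), the initial squared distance and every error term have $L^2$ norm $O(1/V)$. Multiplying by $\beta(r_s)$, for any bounded $\beta\ge0$, and taking expectations gives
$$\mathbb E\Big[\beta(r_s)\,\frac1\delta\int_s^{s+\delta}V\ell\,dt\Big]\le C\|\beta(r)\|_2 .$$
Take $\beta=1-\zeta+C_\zeta V^{-1/4}$. Outside an event of probability $O(V^{-2})$, $\beta(r_s)\ge1-\zeta(r_t)$ throughout the interval. Since $\ell$ is bounded,
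$$V\langle(1-\zeta)\ell\rangle\le C\|1-\zeta(r)\|_2+o(1),$$
with $C$ independent of $\zeta$.

By (20) and the boundedness of $R_l$, deleting $\zeta$ from the right side of (24) also costs at most $C\|1-\zeta(r)\|_2$. Let $V\to\infty$, and then let $\zeta$ increase to $1$ on $\Omega$. Equations (19), (20) and (24) give the theorem. ∎
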